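# Testing identity of collections of quantum states: optimal sample complexity for arbitrary weights, known or unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing whether $N$ unknown $d$-dimensional states are equal, when each sample is a labelled copy of the $i$-th state with probability $p_i$. Fanizza, Salvia and Giovannetti proved that $\Theta(\sqrt N d/\epsilon^2)$ samples are necessary and sufficient for known, worst-case weights $p$ and constant error probability. We remove these three restrictions. For every known $p$ and every error probability $\delta=e^{-L}$, the sample complexity is governed by $(d\sqrt L\,V+(1-\max_ip_i)L)/\epsilon^2$, where $V$ is a truncated $2/3$-quasinorm of $p$. For unknown $p$ we identify the additional cost, again for every $p$, and attain it with a single test. In the worst case over unknown weights, the sample complexity is
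$$\Theta\Big(\frac{d\sqrt{NL}+L}{\epsilon^2}+\frac{(Nd)^{2/3}L^{1/3}}{\epsilon^{4/3}}\Big).$$
This also settles independence testing of classical-quantum states in trace distance. The test multiplies ratios of content products of Young diagrams.

## 1 Introduction

Deciding whether several sources emit the same quantum state takes far fewer copies than learning the states. Fanizza, Salvia and Giovannetti [FSG23] quantified this in the *sampling model*, where the source that emits each copy is chosen at random. Their test uses $O(\sqrt Nd/\epsilon^2)$ samples, which is optimal for equally likely sources and constant confidence.

That result leaves three questions open. Uneven weights might make the problem easier. The observable of [FSG23] is built from the exact weights, which may be unavailable. Finally, reducing the error to $\delta$ by repetition costs a factor $\log(1/\delta)$, which might be wasteful. We answer the three questions together.

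### 1.1 Results

Let $N,d\ge2$. A test receives $M$ copies of
$$\rho=\sum_{i=1}^Np_i\,|i\rangle\langle i|\otimes\rho_i ,$$
where the $\rho_i$ are states on $\mathbb C^d$. It may perform any measurement, and must distinguish two cases.

- **Case A:** $\rho_1=\dots=\rho_N$. The test should accept.
- **Case B:** $\sum_ip_iD_{\rm Tr}(\rho_i,\sigma)>\epsilon$ for every state $\sigma$. The test should reject.

In each case the error probability must be at most $\delta\le1/3$. We write $L=\log(1/\delta)$. Logarithms are natural, and all constants hidden in $O,\Omega,\Theta$ are universal.

To state the results, order the weights as $p_1\ge\dots\ge p_N>0$. We assume $0<\epsilon<1-p_1$, since for larger $\epsilon$ the choice $\sigma=\rho_1$ shows that Case B is empty. For $0<\eta<1-p_1$, let $k_\eta\ge2$ be the least $k$ such that $\sum_{i>k}p_i\le\eta$. Put
$$N_\eta=k_\eta-1,\qquad V_\eta=\Big(\sum_{i=2}^{k_\eta}p_i^{2/3}\Big)^{3/2},\qquad B(x)=\sum_{i=1}^Np_i^2e^{-xp_i}.$$
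Define $F_\eta$ and $H_\eta$ by
$$F_\eta=\frac{d\sqrt L\,V_\eta+(1-p_1)L}{\eta^2},\qquad\qquad H_\eta=\frac{d\sqrt L\,N_\eta}{\eta^2}\sqrt{B(H_\eta)}. \tag{1}$$
The second equation has a unique positive solution because $B$ is decreasing.

**Theorem 1.1 (Known weights).** *For every $p$, there is a test that is given $p$ and distinguishes Cases A and B with $O(F_{\epsilon/8})$ samples. If $5\epsilon<1-p_1$, every such test needs $\Omega(F_{5\epsilon})$ samples.*

**Theorem 1.2 (Unknown weights).** *There is a test, depending only on $M,d,\epsilon,\delta$, with the following properties for every $p$. Its error in Case A is at most $\delta$. Its error in Case B is at most $\delta$ whenever $M\ge C(F_{\epsilon/8}+H_{\epsilon/8})$, where $C$ is universal.*

*Conversely, if $5\epsilon<1-p_1$, every test that is correct for all relabellings of $p$ needs $\Omega(F_{5\epsilon}+H_{5\epsilon})$ samples.*

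Thus a test that knows nothing about the weights competes with every test that knows them up to a permutation. As in the classical theorem of Valiant and Valiant [VV17], the bounds for an individual $p$ match up to constant factors in both $M$ and $\epsilon$. In the worst case they match up to a constant factor in $M$ alone.

**Theorem 1.3 (Worst case).** *Let $\epsilon\le1/40$. In the worst case over weights on $N$ labels, the sample complexity is*
$$\Theta\Big(\frac{d\sqrt{NL}+L}{\epsilon^2}\Big)\quad\text{for known weights,}$$
$$\Theta\Big(\frac{d\sqrt{NL}+L}{\epsilon^2}+\frac{(Nd)^{2/3}L^{1/3}}{\epsilon^{4/3}}\Big)\quad\text{for unknown weights.}$$

Repeating the test of [FSG23] gives $O(d\sqrt N L/\epsilon^2)$, and requires known weights. Theorem 1.3 shows that knowing the weights changes the worst-case rate exactly when $N\gg d^2L/\epsilon^4$.

For particular weights the saving is larger. If $p_i\propto i^{-2}$, then $V_\eta=O(1)$ and $N_\eta=O(1/\eta)$. Since $B(x)\le1/x$ always holds, $O((d\sqrt L+L)/\epsilon^2)$ samples suffice for every $N$, whether or not $p$ is known.

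The upper bounds are proved in Section 3. Their main ingredient is a two-sample statistic that has mean exactly one when the two states agree, together with a bound on one of its negative moments (Proposition 3.2). The lower bounds and Theorem 1.3 are proved in Section 4.

### 1.2 Motivation of the setting

Two physical realizations of the model are described in [FSG23]: independent sources that emit at Poissonian times, and a preparation heralded by a measurement outcome. The weights are emission rates in the first and outcome probabilities in the second. They need not be balanced or calibrated. In addition, a certification procedure usually calls for a very small error probability.

The term $H_\eta$ has a simple meaning. Most of the information about a rare source comes from occasions when it is seen twice. A test that does not know the weights cannot separate these pairs from pairs emitted by more frequent sources, which add noise. Among a Poisson number of samples with mean $M$, the expected number of labels seen exactly twice is $M^2B(M)/2$.

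### 1.3 Related work

#### 1.3.1 Classical distribution testing

Testing collections was introduced by Levi, Ron and Rubinfeld [LRR13]. Diakonikolas and Kane [DK16] found the worst-case rates for known and unknown weights, and [DGKPP21] found the optimal dependence on $\delta$. From this line of work we take the use of a preliminary sample to tame frequent labels, and the use of frequent labels to hide a signal.

The truncated $2/3$-quasinorm, and the associated shape of the hardest perturbation, come from identity testing to a known distribution [VV17]. See [TH26] for a recent refinement.

Our statistic is a quantum counterpart of a Gamma–Poisson Bayes factor, used as an e-value [VW21]. Lemma 4.2 is an elementary case of the approach to permutation mixtures through permanents and symmetric polynomials [HN24].

#### 1.3.2 Quantum state testing

At constant confidence, $\Theta(d/\epsilon^2)$ copies are necessary and sufficient to test identity to the maximally mixed state [OW15] and to test equality of two unknown states [BOW19]. The closest work to ours is [FSG23]. It extends the estimator of [BOW19] to collections and builds its hard instance from that of [OW15]. Our lower bounds start from the same instance.

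Yu [Yu21] treated collections in the query model. He also gave an independence test, which solves our problem for unknown weights with $O(Nd/\epsilon^2)$ samples at constant confidence. We know of no better bound stated earlier for unknown weights.

Independence testing of general bipartite states in Hellinger distance, fidelity and mutual information is studied in [Sve26, SST26]. The bounds there do not exploit a classical register. Instance-optimal certification [CLO22, OW25] concerns the dependence on a known reference state, whereas all our states are unknown.

## 2 Preliminaries

### 2.1 Distance measures

We write $D_{\rm Tr}(\sigma,\sigma')=\frac12\|\sigma-\sigma'\|_1$, $\bar\rho=\sum_ip_i\rho_i$ and $D_i=D_{\rm Tr}(\rho_i,\bar\rho)$. The sum $\sum_ip_iD_i$ is the trace distance between $\rho$ and the product of its marginals. By the triangle inequality it is within a factor two of $\min_\sigma\sum_ip_iD_{\rm Tr}(\rho_i,\sigma)$. The problem with unknown weights is therefore independence testing for classical-quantum states.

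Since $\sum_ip_i(\rho_i-\bar\rho)=0$, every label $j$ satisfies $p_jD_j\le\sum_{i\ne j}p_iD_i$. Hence in Case B,
$$\sum_{i\ne j}p_iD_i>\epsilon/2\qquad\text{for every }j. \tag{2}$$

For probability distributions we use the Kullback–Leibler divergence $\mathrm{KL}$, its chain rule and data processing inequality, and the bound $\mathrm{KL}\le\log(1+\chi^2)$.

### 2.2 Schur–Weyl duality

Permutations act on $(\mathbb C^d)^{\otimes m}$ by permuting the registers. *Weak Schur sampling* measures the isotypic projectors $\Pi_\lambda$, indexed by Young diagrams with $m$ boxes and at most $d$ rows. Let $\mathrm{SW}^m_\sigma$ be the law of its outcome on $\sigma^{\otimes m}$. Then
$$\int(U\sigma U^\dagger)^{\otimes m}\,dU=\sum_\lambda \mathrm{SW}^m_\sigma(\lambda)\,\frac{\Pi_\lambda}{\operatorname{Tr}\Pi_\lambda}. \tag{3}$$

The Jucys–Murphy elements are the sums of transpositions $J_a=\sum_{b<a}(b\;a)$. They commute, and their eigenvalues are contents $c(\square)=\text{column}-\text{row}$ of boxes. In particular $J_a\ge1-d$. Jucys' identity [Juc74] states that
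$$K_m(r):=\sum_{\pi\in S_m}r^{\mathrm{cyc}(\pi)-m}\,\pi=\prod_{a=1}^m\Big(1+\frac{J_a}r\Big)=\sum_\lambda\Pi_\lambda\prod_{\square\in\lambda}\Big(1+\frac{c(\square)}r\Big), \tag{4}$$
where $\mathrm{cyc}$ counts cycles and $K_0=1$. We only use real $r\ge2d$, for which $K_m(r)\ge2^{-m}$. This operator commutes with all permutations and all tensor powers $Y^{\otimes m}$. We write $K_T(r)$ for the corresponding operator on a subset $T$ of the registers.

A permutation has $2^{\mathrm{cyc}(\pi)}$ invariant subsets, so
$$2^{-m}\sum_{T\subseteq[m]}K_T(r)K_{T^c}(r)=K_m(2r). \tag{5}$$
The exponential formula for cycles gives, for $0\le Y<1$,
$$\sum_{m\ge0}\frac{r^m}{m!}\operatorname{Tr}[Y^{\otimes m}K_m(r)]=\exp\Big(r\sum_{\ell\ge1}\frac{\operatorname{Tr}Y^\ell}{\ell}\Big)=\det(1-Y)^{-r}. \tag{6}$$

## 3 Upper bound on the sample complexity

We describe the tests with a Poisson number of samples. Appendix A converts them to a fixed number.

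### 3.1 Building the statistic

Fix two states $\sigma_+,\sigma_-$ and parameters $\mu>0$, $r\ge2d$. Take $m\sim\mathrm{Poi}(2\mu)$ registers and a uniformly random subset $T\subseteq[m]$. The registers in $T$ hold $\sigma_+$ and the others hold $\sigma_-$. Let $\mathcal E$ be the outcome of measuring
$$K_T(r)\,K_{T^c}(r)\,K_m(2r)^{-1}. \tag{7}$$
The three factors commute and are positive definite, so $\mathcal E>0$.

**Proposition 3.1 (Mean one).** *If $\sigma_+=\sigma_-$, then $\mathbb E\,\mathcal E=1$.*

*Proof.* The measured state does not depend on $T$. By (5), the average of (7) over $T$ is the identity. ∎

**Proposition 3.2 (Negative moment).** *With $\theta=\mu/r$,*
$$\log\mathbb E\,\mathcal E^{-1/2}\le16\min(\theta^2,d\theta)-\frac{\mu^2D_{\rm Tr}(\sigma_+,\sigma_-)^2}{2(dr+2\mu)}.$$

The proof is in Appendix B.

The **basic test** has as parameters a rate $n$, an excluded label $j$, and numbers $r_i\ge2d$. Write $\mu_i=np_i$.

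1. Draw $\mathrm{Poi}(2n)$ samples and group them by label.
2. Keep each quantum register with probability $1/2$. Otherwise replace it by the quantum register of a fresh sample whose label is discarded. The replacement is in the state $\bar\rho$.
3. In each group $i\ne j$, measure (7) with $r=r_i$, taking $T$ to be the set of kept registers. Call the outcome $\mathcal E_i$.
4. Reject if and only if $\prod_{i\neq j}\mathcal E_i\ge1/\delta$.

The groups are independent. Group $i$ is the experiment above with $(\sigma_+,\sigma_-,\mu)=(\rho_i,\bar\rho,\mu_i)$. By Proposition 3.1 and Markov's inequality, the error in Case A is at most $\delta$ for every choice of parameters.

Markov's inequality for $\prod_i\mathcal E_i^{-1/2}$ and Proposition 3.2 give
$$\Pr(\text{accept})\le\exp\Big(\frac L2+16\sum_{i\ne j}P_i-\sum_{i\ne j}G_i\Big), \tag{8}$$
where
$$P_i=\min\Big(\frac{\mu_i^2}{r_i^2},\frac{d\mu_i}{r_i}\Big),\qquad G_i=\frac{\mu_i^2D_i^2}{2(dr_i+2\mu_i)}.$$
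It remains to choose the $r_i$ so that $\sum P_i=O(L)$, while in Case B the sum $\sum G_i$ is a large multiple of $L$.

### 3.2 Known weights

For the rest of Section 3, set
$$\eta=\frac\epsilon8,\qquad b=\frac{d^2L}{n\eta},\qquad R(x)=2d+\frac xd+d\Big(\frac xb\Big)^{2/3}.$$
The function $R$ is increasing and does not depend on $p$. It satisfies $x\le dR(x)$, and $R(ax)\le aR(x)$ for $a\ge1$.

**Lemma 3.1.** *Assume Case B and $n\ge\kappa F_\eta$ with $\kappa\ge1$. Assume also that $j=1$ or $p_1<3/4$. Then $S=\{1,\dots,k_{2\eta}\}\setminus\{j\}$ satisfies $|S|\le2N_\eta$ and*
$$\sum_{i\in S}\mu_iD_i\ge2n\eta,\qquad\sum_{i\ne j}\frac{\mu_i^2}{R(\mu_i)^2}\le7L,\qquad d\sum_{i\in S}R(\mu_i)\le\frac{13\,n^2\eta^2}{\kappa^{2/3}L}.$$

*Proof.* Write $k=k_{2\eta}$ and $V=V_\eta$. We have $|S|\le k\le2N_{2\eta}\le2N_\eta$. The labels beyond $k$ have total weight at most $2\eta$, so (2) gives the first inequality.

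The labels $k,\dots,k_\eta$ have total weight more than $\eta$, and each has weight at most $p_k$. Hence $V^{2/3}\ge\eta p_k^{-1/3}$. Also $V^{2/3}\ge N_{2\eta}p_k^{2/3}$. Together these give $V^2\ge\eta^2N_{2\eta}$, which proves the first of the bounds
$$|S|\le\frac{2V^2}{\eta^2},\qquad\sum_{i\in S}p_i\le4(1-p_1),\qquad\sum_{i\in S}p_i^{2/3}\le5V^{2/3}. \tag{9}$$
The other two are immediate if $j=1$. If $p_1<3/4$, they follow from $1\le4(1-p_1)$ and $V\ge1-p_1-\eta\ge1/8$.

The assumption on $n$ gives $V\le n\eta^2/(\kappa d\sqrt L)$ and $1-p_1\le n\eta^2/(\kappa L)$. Use $R(x)\ge d(x/b)^{2/3}$ on $S$, and $R(x)\ge d\max\{1,(x/b)^{2/3}\}\ge d\sqrt{x/b}$ beyond $k$. This yields
$$\sum_{i\ne j}\frac{\mu_i^2}{R(\mu_i)^2}\le5\Big(\frac{b^2nV}{d^3}\Big)^{2/3}+\frac{2bn\eta}{d^2}\le5\kappa^{-2/3}L+2L .$$
Finally, by (9),
$$d\sum_{i\in S}R(\mu_i)\le\frac{4d^2V^2}{\eta^2}+4n(1-p_1)+5d^2\Big(\frac{nV}b\Big)^{2/3}\le\Big(\frac4{\kappa^2}+\frac4\kappa+\frac5{\kappa^{2/3}}\Big)\frac{n^2\eta^2}L.\qquad∎$$

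*Proof of the upper bound in Theorem 1.1.* Run the basic test with $n\ge\kappa F_\eta$, $j=1$ and $r_i=R(\mu_i)$. In Case B, Lemma 3.1 gives $\sum P_i\le7L$. With the Cauchy–Schwarz inequality it also gives
$$\sum_{i\ne j}G_i\ge\sum_{i\in S}\frac{\mu_i^2D_i^2}{6dR(\mu_i)}\ge\frac{(2n\eta)^2}{6d\sum_{i\in S}R(\mu_i)}\ge\frac{\kappa^{2/3}L}{20}.$$
For a large universal $\kappa$, the bound (8) is at most $\delta^3$. Appendix A completes the proof. ∎

### 3.3 Unknown weights

We choose the parameters from two preliminary samples, of which only the labels are read.

1. Draw $\mathrm{Poi}(n)$ samples. Let $j$ be a most frequent label, and let $W$ be the number of labels seen exactly twice. Put $r_0=2d+\sqrt{W/L}$.
2. Draw $\mathrm{Poi}(2n)$ samples, and let $c_i$ be the count of label $i$. Put $r_i=R(c_i)$ if $c_i\ge1$, and $r_i=r_0$ if $c_i=0$.
3. Run the basic test on fresh samples.

*Proof of the upper bound in Theorem 1.2.* Conditioning on the first two steps shows that the error in Case A is at most $\delta$. Assume Case B and $n\ge\kappa(F_\eta+H_\eta)$, with $\kappa$ a large constant. In particular $n\ge\kappa L$.

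*The first sample.* Let $\Phi=\sum_i\mu_i^2e^{-\mu_i}=n^2B(n)$. The variable $W$ is a sum of independent Bernoulli variables and has mean $\Phi/2$. Thus $\mathbb Ee^W\le e^\Phi$ and $\mathbb Ee^{-W}\le e^{-\Phi/4}$. Except with probability $2\delta^3$, we have $\Phi/4-3L\le W\le\Phi+3L$, and therefore
$$r_0^2\ge\frac{\Phi}{4L},\qquad r_0\le3d+\sqrt{\Phi/L}. \tag{10}$$
If $p_1\ge3/4$, a Chernoff bound shows that label 1 has a strict majority except with probability $e^{-n/8}\le\delta^3$. We may therefore fix a first sample for which (10) and the hypotheses of Lemma 3.1 hold. The counts $c_i\sim\mathrm{Poi}(2\mu_i)$ remain independent.

*The sum of the $P_i$.* By Lemma 3.1, the labels with $c_i\ge\mu_i$ contribute at most $7L$. For the rest, put $P_i'=P_i\mathbf 1\{c_i<\mu_i\}$. Since $P_i\le\mu_i/2$,
$$e^{P_i/4}-1\le\frac{\mu_i^2}{4r_i^2}\,e^{\mu_i/8}.$$
The event $1\le c_i<\mu_i$ has probability at most $e^{-\mu_i/4}$, and on it $r_i\ge R(1)\ge R(\mu_i)/\mu_i$. The event $c_i=0$ has probability $e^{-2\mu_i}$. Hence
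$$\sum_{i\ne j}\big(\mathbb Ee^{P_i'/4}-1\big)\le\frac14\sum_{i\ne j}\mu_i^2e^{-\mu_i/8}\frac{\mu_i^2}{R(\mu_i)^2}+\frac{\Phi}{4r_0^2}=O(L),$$
by Lemma 3.1, (10), and the boundedness of $x^2e^{-x/8}$ on $x\ge0$. By independence and Markov's inequality, $\sum_{i\ne j}P_i=O(L)$ except with probability $\delta^3$. The implied constant does not depend on $\kappa$.

*The sum of the $G_i$.* For $i\in S$ define
$$\bar r_i=R(\mu_i)+r_0,\qquad g_i=\frac{\mu_i^2D_i^2}{20d\bar r_i}\le\mu_i.$$
If $c_i\le8\mu_i$, then $r_i\le8\bar r_i$ and so $G_i\ge g_i$. The probability $q_i=\Pr(c_i>8\mu_i)$ is at most $1/4$ by Markov's inequality, and at most $e^{-4\mu_i}$ by Chernoff's. Thus $q_i\le\frac12e^{-2\mu_i}$, and
$$\mathbb Ee^{-G_i}\le e^{-g_i}\big(1+q_i(e^{g_i}-1)\big)\le e^{-g_i}(1+g_i/2)\le e^{-g_i/2}.$$
It follows that $\sum G_i\ge\frac12\sum_{i\in S}g_i-3L$ except with probability $\delta^3$.

Since $B(n)\le B(H_\eta)$, definition (1) gives $dN_\eta\sqrt{\Phi/L}\le n^2\eta^2/(\kappa L)$. By (10), $\bar r_i\le3R(\mu_i)+\sqrt{\Phi/L}$. Lemma 3.1 then gives $d\sum_{i\in S}\bar r_i\le41n^2\eta^2/(\kappa^{2/3}L)$. By Cauchy–Schwarz,
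$$\sum_{i\in S}g_i\ge\frac{(2n\eta)^2}{20d\sum_{i\in S}\bar r_i}\ge\frac{\kappa^{2/3}L}{205}.$$

For large $\kappa$, the bound (8) is at most $\delta^3$ outside the exceptional events. The total error in Case B is at most $6\delta^3$, and Appendix A completes the proof. ∎

## 4 Lower bound on the sample complexity

We assume that $d$ is even. For odd $d$ we work in a subspace of dimension $d-1$, which only affects constants. In this section $\eta=5\epsilon$.

Let $\Theta$ be a traceless diagonal matrix with diagonal entries $\pm1$. For $t\in[0,1]$, put $\sigma_t=(1+t\Theta)/d$ and $Q^m_t=\mathrm{SW}^m_{\sigma_t}$. O'Donnell and Wright [OW15, Section 4] proved that
$$\chi^2(Q^m_t\|Q^m_0)\le\exp(m^2t^4/d^2)-1. \tag{11}$$
As in [FSG23], we also use that the two laws coincide for $m\le1$. Moreover, the quantum relative entropy of $\sigma_t$ to $\sigma_0$ is at most $t^2$. With data processing, these facts give
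$$\mathrm{KL}(Q_t^m\|Q_0^m)\le\min\big\{\mathbf 1\{m\ge2\}\,m^2t^4/d^2,\ mt^2\big\}. \tag{12}$$

### 4.1 The hard collections

Call $t\in[0,1]^N$ *admissible* if $p_it_i$ is nonincreasing in $i$ and $\sum_{i\ge2}p_it_i=\eta$. The null collection has $\rho_i=\sigma_0$ for all $i$. The alternative has $\rho_i=\sigma_0$ for odd $i$, and $\rho_i=U_i\sigma_{t_i}U_i^\dagger$ for even $i$, with independent Haar unitaries $U_i$.

**Lemma 4.1.** *If $t$ is admissible, every alternative collection is in Case B.*

*Proof.* Pair each even $i$ with $i-1$. Since $p_{i-1}\ge p_i$, the triangle inequality gives, for every $\sigma$,
$$\sum_ip_iD_{\rm Tr}(\rho_i,\sigma)\ge\sum_{i\text{ even}}p_iD_{\rm Tr}(\rho_i,\sigma_0)=\frac12\sum_{i\text{ even}}p_it_i\ge\frac\eta4>\epsilon.\qquad∎$$

Suppose a test succeeds with $M$ samples. Put $n=4M$ and $\mu_i=np_i$. By Appendix A, there is a test with $\mathrm{Poi}(n)$ samples that rejects the null with probability at most $\delta$, and the alternative with probability at least $1/2$.

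The label counts $m_i\sim\mathrm{Poi}(\mu_i)$ are independent, and have the same law under both hypotheses. Let $\lambda_i$ be the outcome of weak Schur sampling on group $i$. By (3), the averaged input can be prepared from the classical data $(m_i,\lambda_i)_i$ without knowing the hypothesis. So the laws $\mathbb P_1$ and $\mathbb P_0$ of these data, under the alternative and the null, satisfy
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\frac12\log\frac1{4\delta(1-\delta)}\ge\frac L{20}. \tag{13}$$

For $\alpha\in\{1/3,1\}$ we use the admissible vector
$$t_i=\min\{1,(\tau/p_i)^\alpha\}, \tag{14}$$
where $\tau$ is chosen so that $\sum_{i\ge2}p_it_i=\eta$. Since $\sum_{i\ge k_\eta}p_i>\eta$, we must have $\tau<p_{k_\eta}$. Therefore
$$\tau^\alpha\sum_{i=2}^{k_\eta}p_i^{1-\alpha}\le\eta. \tag{15}$$

### 4.2 Known weights

*Proof of the lower bound in Theorem 1.1.* Take $\alpha=1/3$. Then $p_it_i^3\le\tau$, and $\tau\le\eta^3/V_\eta^2$ by (15). Using (12), (13) and $\mathbb E[m_i^2\mathbf 1\{m_i\ge2\}]\le2\mu_i^2$, we get
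$$\frac L{20}\le\frac{2n^2}{d^2}\sum_{i\ge2}p_i^2t_i^4\le\frac{2n^2\tau\eta}{d^2}\le\frac{2n^2\eta^4}{d^2V_\eta^2}.$$
Next take the admissible vector $t_i=\eta/(1-p_1)$. The other bound in (12) gives $L/20\le n\eta^2/(1-p_1)$. The two inequalities imply $n=\Omega(F_\eta)$. ∎

### 4.3 Unknown weights

**Lemma 4.2.** *Let $Q_0,Q_1,\dots,Q_w$ be distributions on a finite set, with $\chi^2(Q_i\|Q_0)\le a_i^2$ and $a_i\ge0$. Let $\bar Q$ be the law of independent draws from $Q_1,\dots,Q_w$, listed in uniformly random order. Then*
$$\mathrm{KL}(\bar Q\|Q_0^{\otimes w})\le\frac1w\Big(\sum_ia_i\Big)^2.$$

*Proof.* Let $f_i=dQ_i/dQ_0-1\in L^2(Q_0)$, let $\pi$ be a uniform permutation, and let $\bar a$ be the mean of the $a_i$. Writing $e_\ell$ for the elementary symmetric polynomials,
$$1+\chi^2(\bar Q\|Q_0^{\otimes w})=\mathbb E_\pi\prod_i\big(1+\langle f_i,f_{\pi(i)}\rangle\big)\le\mathbb E_\pi\prod_i(1+a_ia_{\pi(i)})=\sum_{\ell=0}^w\frac{e_\ell(a)^2}{\binom w\ell}.$$
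Maclaurin's inequality $e_\ell(a)\le\binom w\ell\bar a^\ell$ bounds this by $(1+\bar a^2)^w$. Taking logarithms finishes the proof. ∎

*Proof of the lower bound in Theorem 1.2.* The bound $\Omega(F_\eta)$ follows from Theorem 1.1. For the other term, take $\alpha=1$ in (14), so that $\mu_it_i=\min(\mu_i,n\tau)$. Define
$$A=\sum_i\mu_i^2t_i^2,\qquad\Phi_\ell=\sum_i\mu_i^\ell e^{-\mu_i},\qquad\Gamma=\frac{A^2}{d^2\Phi_2}.$$

Under both hypotheses, relabel the weights and states by a uniformly random permutation. The test remains correct, and its input can now be prepared from the *multiset* of pairs $(m_i,\lambda_i)$. Hence (13) holds for any data that determine this multiset. We use the following data:

- the counts $(m_i)_i$, in their original order;
- each $\lambda_i$ with $m_i\ge4$;
- for $\ell=2$ and $\ell=3$, the diagrams of the labels with $m_i=\ell$, in uniformly random order.

Diagrams with at most one box are determined by the counts. Given the counts, the listed diagrams and the two lists are independent, so their divergences add. We show that the total is $O(\Gamma+\sqrt\Gamma)$.

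*Counts at least four.* The factorial moments of the Poisson law give $\mathbb E[m_i^2\mathbf 1\{m_i\ge4\}]\le2\min(\mu_i^2,\mu_i^4)$. Put $\beta=\min(1,n\tau)$. By (12), these labels contribute at most
$$\frac2{d^2}\sum_i\mu_i^2t_i^2\min(1,\mu_i^2t_i^2)\le\frac{2\beta^2A}{d^2}.$$
For every $i$ we have $\beta^2\mu_i^2e^{-\mu_i}\le\min(\mu_i,n\tau)^2$. Thus $\beta^2\Phi_2\le A$, and the contribution is at most $2\Gamma$.

*Count $\ell\in\{2,3\}$.* By (11), Lemma 4.2 applies with $a_i=6t_i^2/d\le3$. Let $\xi_i=\mathbf 1\{m_i=\ell\}$, $q_i=\mathbb E\xi_i$ and $q=\sum_iq_i$. If $W$ is the sum of all but at most two of the $\xi_i$, then
$$\mathbb E\frac1{1+W}=\int_0^1\mathbb Ez^W\,dz\le\int_0^1e^{-(1-z)(q-2)}dz\le\frac{e^2}q.$$
This expectation is also at most 1, and hence at most $e/\sqrt q$. Put $x=\sum_ia_iq_i/\sqrt q$. Separating off-diagonal and diagonal terms, and reading $0/0$ as 0, we bound the contribution by
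$$\mathbb E\frac{(\sum_ia_i\xi_i)^2}{\sum_i\xi_i}\le\frac{e^2}q\Big(\sum_ia_iq_i\Big)^2+\frac e{\sqrt q}\sum_ia_i^2q_i\le e^2x^2+3ex.$$

Let $A_\ell=\sum_i\mu_i^\ell e^{-\mu_i}t_i^2$. Then $A_\ell\le A$ and $x^2\le18A_\ell^2/(d^2\Phi_\ell)$. Since $t_i$ is a nonincreasing function of $\mu_i$, Chebyshev's sum inequality with weights $\mu_i^2e^{-\mu_i}$ gives $A_3/\Phi_3\le A_2/\Phi_2$. Hence $x^2\le18\Gamma$ for both values of $\ell$.

*Conclusion.* Since $L\ge1$, inequality (13) forces $\Gamma=\Omega(L)$. By (15), $\tau\le\eta/N_\eta$, so
$$A\le n^2\tau\sum_i\min(p_i,\tau)\le n^2\tau(\tau+\eta)\le\frac{2n^2\eta^2}{N_\eta}.$$
Substituting $\Phi_2=n^2B(n)$, we obtain, for a universal $c\in(0,1]$,
$$\frac nc\ge\frac{d\sqrt LN_\eta}{\eta^2}\sqrt{B(n)}\ge\frac{d\sqrt LN_\eta}{\eta^2}\sqrt{B(n/c)}.$$
By (1), this means $n\ge cH_\eta$. ∎

### 4.4 The worst case

*Proof of Theorem 1.3.* Let $m_0=(Nd\sqrt L/\epsilon^2)^{2/3}\ge1$. Hölder's inequality gives $V_{\epsilon/8}\le\sqrt N$, and $B(x)\le1/x$ gives $H_{\epsilon/8}=O(m_0)$. This proves both upper bounds.

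For the lower bounds, note that $\eta=5\epsilon\le1/8$. Uniform weights have $N_\eta\ge N/4$, $V_\eta\ge\sqrt N/8$ and $1-p_1\ge1/2$. This gives $\Omega((d\sqrt{NL}+L)/\epsilon^2)$ in both settings.

It remains to prove $\Omega(m_0)$ for unknown weights. If $m_0>N/2$, then $m_0=m_0^{3/2}/\sqrt{m_0}\le d\sqrt{2NL}/\epsilon^2$, and we are done.

Otherwise, spread weight $1/2$ evenly over $\lfloor m_0\rfloor$ labels, and weight $1/2$ evenly over the rest. Then $N_\eta\ge N/4$, and $B(x)\ge1/(4em_0)$ for all $x\le m_0$. Either $H_\eta>m_0$, or (1) gives $H_\eta\ge m_0^{3/2}/(100\sqrt{4em_0})$. In both cases $H_\eta=\Omega(m_0)$. ∎

## 5 Implementation of the measurement

By (4), the observable (7) is measured by three commuting weak Schur samplings: on the kept registers, on the replaced registers, and on their union. If the outcomes are $\lambda_+,\lambda_-,\lambda$, then
$$\log\mathcal E=\sum_{\square\in\lambda_+}\log\Big(1+\frac{c(\square)}r\Big)+\sum_{\square\in\lambda_-}\log\Big(1+\frac{c(\square)}r\Big)-\sum_{\square\in\lambda}\log\Big(1+\frac{c(\square)}{2r}\Big).$$
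Weak Schur sampling has efficient circuits [BCH06], so both tests are efficient. The numbers $r_i$ enter only in the classical post-processing. No measurement acts jointly on different groups.

## 6 Conclusions and remarks

We have characterized the sample complexity of testing identity of a collection for all weights and confidence levels, both with and without knowledge of the weights. The tests measure only functions of permutations, so they never use a basis of $\mathbb C^d$. If $\bar\rho$ is promised to have rank at most $k$, with $k\ge2$, all our results therefore hold with $k$ in place of $d$.

For an individual $p$, the upper and lower bounds truncate the weights at different levels, $\epsilon/8$ and $5\epsilon$. They can differ by more than a constant factor when $p$ has a very diffuse tail of mass comparable to $\epsilon$. We leave open a characterization with no rescaling of $\epsilon$, and the finer dependence on the spectrum of $\bar\rho$.

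## References

- [BCH06] D. Bacon, I. Chuang, A. Harrow. Efficient quantum circuits for Schur and Clebsch–Gordan transforms. *Phys. Rev. Lett.* 97 (2006).
- [BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.
- [CLO22] S. Chen, J. Li, R. O'Donnell. Toward instance-optimal state certification with incoherent measurements. arXiv:2102.13098.
- [DGKPP21] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. arXiv:2009.06540.
- [DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. arXiv:1601.05557.
- [FSG23] M. Fanizza, R. Salvia, V. Giovannetti. Testing identity of collections of quantum states: sample complexity analysis. *Quantum* 7 (2023). arXiv:2103.14511.
- [HN24] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
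- [Juc74] A. Jucys. Symmetric polynomials and the center of the symmetric group ring. *Rep. Math. Phys.* 5 (1974).
- [LRR13] R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing* 9 (2013).
- [OW15] R. O'Donnell, J. Wright. Quantum spectrum testing. STOC 2015. arXiv:1501.05028.
- [OW25] R. O'Donnell, C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010.
- [SST26] J. Seyfried, S. Sen, M. Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733.
- [Sve26] P. Svetlichnyy. Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670.
- [TH26] Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951.
- [VV17] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46 (2017).
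- [VW21] V. Vovk, R. Wang. E-values: calibration, combination and applications. *Ann. Statist.* 49 (2021).
- [Yu21] N. Yu. Sample efficient identity testing and independence testing of quantum states. ITCS 2021. See also arXiv:1904.03218.

## Appendix A. Fixed and Poissonian sample sizes

*Upper bounds.* Including the replacements, each test of Section 3 uses at most twice a $\mathrm{Poi}(5n)$ number of samples. Given $M$ samples, set $n=M/20$ and accept if the samples run out. This cannot increase the error in Case A. In Case B it adds at most $\Pr(\mathrm{Poi}(5n)>10n)\le e^{-n}\le\delta^3$, because $n\ge\kappa L$. The total error in Case B is then at most $7\delta^3\le\delta$.

*Lower bounds.* Given a test with $M\ge1$ samples, draw $\mathrm{Poi}(4M)$ samples. Run the test on the first $M$ if there are enough, and accept otherwise. By Chebyshev's inequality, there are too few with probability at most $4M/(3M+1)^2\le1/4$. The rejection probability is at most $\delta$ in Case A, and at least $\frac34\cdot\frac23=\frac12$ in Case B.

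## Appendix B. Proof of Proposition 3.2

For $y\ge0$, let $u(y)\ge0$ solve $u(1+u)=y$, and put $h=2u-\log(1+u)$. The function $u$ is concave, and
$$h'(y)=\frac1{1+u(y)}=\frac{u(y)}y,\qquad u(ty)\le\sqrt t\,u(y)\quad(0\le t\le1). \tag{16}$$
For a $d\times d$ matrix $Y\ge0$, define
$$\Psi(Y)=\sum_{m\ge0}\frac{r^m}{m!}\operatorname{Tr}\big[Y^{\otimes m}K_m(r)^{-1}\big].$$
The series converges because $K_m(r)^{-1}\le2^m$. It is a Bessel function of matrix argument, and the identities (18) below are a form of its loop equations. We derive what we need directly.

### B.1 Bound on $\Psi$

**Lemma B.1.** *If $r\ge2d$ and $s=\operatorname{Tr}u(Y)$, then*
$$\log\Psi(Y)\le r\operatorname{Tr}h(Y)+\min(8s^2,4ds).$$

*Proof.* The operators
$$\omega_m=\frac{r^m}{m!\,\Psi(Y)}\,Y^{\otimes m}K_m(r)^{-1}$$
are positive and permutation invariant, and their traces sum to one. They describe a random number of registers, with mean $\bar m=\sum_m m\operatorname{Tr}\omega_m$. By (4),
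$$\frac mr\,\omega_m=(\omega_{m-1}\otimes Y)(1+J_m/r)^{-1}. \tag{17}$$

Let $|v\rangle$, $v=1,\dots,d$, be an orthonormal eigenbasis of $Y$, with eigenvalues $y_v$. Append a register $*$ in the state $|v\rangle$, and let $Z_v$ be the outcome of measuring $Z=r^{-1}\sum_{a\le m}(a\;*)=J_{m+1}/r$. Then $Z_v\ge-1/2$. Put $z_v=\mathbb EZ_v$ and $w=\sum_vz_v$. The partial trace of a transposition is the identity, so $w=\bar m/r$.

We claim that
$$z_v=y_v\,\mathbb E\frac1{1+Z_v},\qquad\mathbb E[Z_v(1+Z_v)]=y_v+\frac wr. \tag{18}$$
For the first identity, permutation invariance and (17) give
$$z_v=\sum_{m\ge1}\frac mr\operatorname{Tr}\big[\omega_m\,|v\rangle\langle v|_m\big]=y_v\sum_{m\ge1}\operatorname{Tr}\big[(\omega_{m-1}\otimes|v\rangle\langle v|)(1+J_m/r)^{-1}\big].$$
For the second, the relation $(b\;*)(a\;*)=(a\;b)(b\;*)$, valid for $a\ne b$, gives
$$Z+Z^2=\frac m{r^2}+\frac1r\sum_{a\le m}\Big(1+\frac1r\sum_{b\le m,\,b\ne a}(a\;b)\Big)(a\;*).$$
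The $m$ summands have equal expectations, so we may use $a=m$. By (17), the second term then has expectation
$$\sum_{m\ge1}\frac mr\operatorname{Tr}\big[\omega_m(1+J_m/r)|v\rangle\langle v|_m\big]=y_v\sum_{m\ge1}\operatorname{Tr}\omega_{m-1}=y_v.$$
This proves (18).

Let $\gamma_v=z_v(1+z_v)-y_v$. The first identity in (18) gives $z_v\ge0$ and, by Jensen's inequality, $\gamma_v\ge0$. The second says that $\operatorname{Var}Z_v+\gamma_v=w/r$. Both $\gamma_v$ and $\operatorname{Var}Z_v$ are therefore at most $w/r$. Moreover,
$$\mathbb E\frac1{1+Z_v}=\frac1{1+z_v}+\mathbb E\frac{(Z_v-z_v)^2}{(1+z_v)^2(1+Z_v)}\le\frac1{1+z_v}+\frac{2w}{r(1+z_v)^2}.$$
Multiplying by $y_v(1+z_v)$ and using $y_v\le z_v(1+z_v)$ gives $\gamma_v\le2z_vw/r$.

Now $\gamma_v=(z_v-u(y_v))(1+z_v+u(y_v))$, so $0\le z_v-u(y_v)\le\gamma_v$. Summing over $v$ yields
$$r(w-s)\le\min(dw,2w^2).$$
Since $r\ge2d$, the first of these bounds gives $w\le2s$. Hence
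$$\bar m=rw\le rs+\min(2ds,8s^2).$$
Apply this to $tY$, for which $\bar m=t\frac{d}{dt}\log\Psi(tY)$. By (16),
$$\frac d{dt}\log\Psi(tY)\le r\frac d{dt}\operatorname{Tr}h(tY)+\min\big(2ds\,t^{-1/2},\,8s^2\big).$$
Integrating over $t\in(0,1]$ proves the lemma. ∎

### B.2 Strong concavity of $\operatorname{Tr}h$

Recall that $\theta=\mu/r$, and put $D=D_{\rm Tr}(\sigma_+,\sigma_-)$. Define
$$X=\theta\,\frac{\sigma_++\sigma_-}2,\qquad\Delta=\theta\,\frac{\sigma_+-\sigma_-}2,\qquad g=(1+X)^{1/2},\qquad Y_\pm=\theta\,g\sigma_\pm g.$$
Then $Y_\pm=\bar Y\pm g\Delta g$, where $\bar Y=X(1+X)$. We have $u(\bar Y)=X$, $\operatorname{Tr}X=\theta$ and $\|\Delta\|_1=\theta D$.

**Lemma B.2.** $\displaystyle 2\operatorname{Tr}h(\bar Y)-\operatorname{Tr}h(Y_+)-\operatorname{Tr}h(Y_-)\ge\frac{\theta^2D^2}{d+2\theta}.$

*Proof.* The Marchenko–Pastur law $\nu(dt)=\frac1{2\pi}\sqrt{(4-t)/t}\,dt$ on $[0,4]$ satisfies
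$$\int\frac{\nu(dt)}{1+ty}=\frac2{1+\sqrt{1+4y}}=h'(y).$$
Hence $h(y)=\int t^{-1}\log(1+ty)\,\nu(dt)$.

Work in an eigenbasis of $X$, with eigenvalues $x_a$, and put $y_a=x_a(1+x_a)$. For $t>0$, let $C_t=t(1+t\bar Y)^{-1/2}g\Delta g\,(1+t\bar Y)^{-1/2}$. Then $1\pm C_t>0$, and
$$2\log\det(1+t\bar Y)-\sum_\pm\log\det(1+tY_\pm)=-\operatorname{Tr}\log(1-C_t^2)\ge\operatorname{Tr}C_t^2=\sum_{a,b}\frac{t^2(1+x_a)(1+x_b)|\Delta_{ab}|^2}{(1+ty_a)(1+ty_b)}.$$
By (16), with the usual limit when $y_a=y_b$,
$$\int\frac{t\,\nu(dt)}{(1+ty_a)(1+ty_b)}=-\frac{h'(y_a)-h'(y_b)}{y_a-y_b}=\frac1{(1+x_a)(1+x_b)(1+x_a+x_b)}.$$
Integrating against $t^{-1}\nu(dt)$ shows that the left side of the lemma is at least
$$\Sigma=\sum_{a,b}\frac{|\Delta_{ab}|^2}{1+x_a+x_b}.$$
Choose a unitary $U$ with $\operatorname{Tr}[U\Delta]=\|\Delta\|_1$. By Cauchy–Schwarz,
$$\theta^2D^2\le\Sigma\cdot\sum_{a,b}|U_{ab}|^2(1+x_a+x_b)=\Sigma\,(d+2\theta).\qquad∎$$

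### B.3 Bound on the negative moment

The sizes $a=|T|$ and $b=|T^c|$ are independent $\mathrm{Poi}(\mu)$ variables. Put $\mathcal A=K_a(r)\otimes K_b(r)$ and $\mathcal B=K_{a+b}(2r)$. Both commute with $\mathcal G=g^{\otimes(a+b)}$, so
$$\mathbb E\,\mathcal E^{-1/2}=e^{-2\mu}\sum_{a,b}\frac{\mu^{a+b}}{a!\,b!}\operatorname{Tr}\Big[(\sigma_+^{\otimes a}\otimes\sigma_-^{\otimes b})\,(\mathcal G\mathcal A^{-1/2})(\mathcal B^{1/2}\mathcal G^{-1})\Big].$$
Apply the Cauchy–Schwarz inequality to the sum and the trace together. It gives $\mathbb E\,\mathcal E^{-1/2}\le e^{-2\mu}\sqrt{I_1I_2}$, where
$$I_1=\sum_{a,b}\frac{\mu^{a+b}}{a!\,b!}\operatorname{Tr}\big[(\sigma_+^{\otimes a}\otimes\sigma_-^{\otimes b})\,\mathcal G\mathcal A^{-1}\mathcal G\big]=\Psi(Y_+)\Psi(Y_-)$$
and
$$I_2=\sum_{a,b}\frac{\mu^{a+b}}{a!\,b!}\operatorname{Tr}\big[(\sigma_+^{\otimes a}\otimes\sigma_-^{\otimes b})\,\mathcal G^{-1}\mathcal B\mathcal G^{-1}\big]=\sum_m\frac{(2r)^m}{m!}\operatorname{Tr}\big[(g^{-1}Xg^{-1})^{\otimes m}K_m(2r)\big].$$
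The last equality uses the permutation invariance of $\mathcal B$ and the relation $\mu(\sigma_++\sigma_-)=2rX$.

Since $g^{-1}Xg^{-1}=X(1+X)^{-1}<1$, identity (6) gives $I_2=\det(1+X)^{2r}$. Also $\mu=r\operatorname{Tr}X$, so $-2\mu+\frac12\log I_2=-r\operatorname{Tr}h(\bar Y)$. Therefore
$$\log\mathbb E\,\mathcal E^{-1/2}\le-r\operatorname{Tr}h(\bar Y)+\tfrac12\log\Psi(Y_+)+\tfrac12\log\Psi(Y_-).$$

Let $s_\pm=\operatorname{Tr}u(Y_\pm)$. The trace of a concave function is concave, so $s_++s_-\le2\operatorname{Tr}u(\bar Y)=2\theta$. Lemmas B.1 and B.2 now give
$$\log\mathbb E\,\mathcal E^{-1/2}\le\min(16\theta^2,4d\theta)-\frac{r\theta^2D^2}{2(d+2\theta)}.$$
Since $r\theta^2/(d+2\theta)=\mu^2/(dr+2\mu)$, Proposition 3.2 follows. ∎
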